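# TERMINATION AND EXACT LINEAR RATES OF THE BLOCK CONJUGATE GRADIENT METHOD ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

We study the block conjugate gradient method for a strictly convex quadratic function of $n$ variables, in exact arithmetic, when the first search space is arbitrary. A backward analysis shows that the block of gradients can lose rank only during the first $n+1$ iterations. A forward analysis shows that every linear combination of the columns which has not terminated by then converges only linearly. We bound its progress in each later step, and we determine its exact rate from an algebraic curve that is fixed by the first iteration. For block size one this contains and sharpens the theorem of Powell and Yuan. An example shows that the alternative between termination and linear convergence fails for the method that keeps two previous directions.

KEY WORDS: Block conjugate gradient, quadratic termination, linear convergence, spectral curve.

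## 1 INTRODUCTION

Consider the problem

$$\min_{x\in R^n} f(x)=\tfrac12x^TAx, \tag{1}$$

where $A$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $\kappa=\lambda_1/\lambda_n$. The block conjugate gradient method of O'Leary [9] advances $p$ points together. They are the columns of an $n\times p$ matrix $X_k$, and their gradients form $G_k=AX_k$. For a linear system with $p$ right-hand sides, $X_k$ is the matrix of errors.

Let $\mathcal D_k$ be the search space of the $k$-th iteration and $P_k$ the $A$-orthogonal projector onto it. Each column is moved to the minimizer of $f$ along $\mathcal D_k$, and the new gradients are made conjugate to $\mathcal D_k$:

$$X_{k+1}=(I-P_k)X_k,\qquad \mathcal D_{k+1}=\operatorname{range}\,(I-P_k)G_{k+1}. \tag{2}$$

In this form dependent directions are dropped automatically, in the spirit of [6]. The standard start $\mathcal D_1=\operatorname{range}G_1$ gives termination within $n$ iterations. Here $X_1$ is any matrix and $\mathcal D_1$ is any subspace, as happens when directions are inherited from an earlier computation.

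For $p=1$ and $\mathcal D_1=\operatorname{span}\{d_1\}$, (2) is the ordinary method with first direction $d_1$. Crowder and Wolfe [3] found that it can converge only linearly. Powell [10] proved that it always does so unless it terminates within $n+1$ iterations. Yuan [13, Theorem 3.10] made this quantitative: without termination, the gradients satisfy

$$\|g_{k+\ell+2}\|\ge c\,\kappa^{-(2\ell+2.5)}\|g_k\|, \tag{3}$$

where $\ell+1$ is the number of mutually conjugate initial directions and $c>0$ is computed from the first iterates. He noted that (3) need not describe the true rate. Recent progress on Forsythe's conjecture [2] concerns the restarted method, which is a different iteration. We know of no block version of the results of [10] and [13].

The proof of (3) follows one nonzero inner product through the iteration. For $p>1$ this becomes a matrix, which may be singular without being zero. Moreover, some combinations of the columns may terminate while the others converge at different rates. We prove that, for every start, there is an integer $r\le p$ such that:

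1. The vectors $v$ for which $G_kv$ eventually vanishes form a subspace of dimension $p-r$, and they need at most $n+1-r$ iterations.
2. For all other $v$ and all $k\ge n+2-r$, the ratio $\|G_{k+1}v\|/\|G_kv\|$ is at least an explicit positive constant independent of $v$ and $k$.
3. For these $v$, $\log\|G_kv\|=k\log\rho+O(\log k)$, where $\rho$ is one of $r$ numbers in $(0,1)$ given by Green functions. Each of these numbers occurs.

The integer $r$, the constant and the rates are all determined by one determinant, which is available after the first iteration. No genericity assumption is made.

Several ideas are borrowed. The division into backward and forward analysis is Yuan's. Isospectral matrices depending on a parameter are a standard tool for discrete integrable systems [8], including discrete Neumann systems on spheres [11] and on Stiefel varieties [4]. Our matrix is modelled on the Floquet matrix of a periodic difference operator [7]. The degree count in Section 2 belongs to Kronecker's theory of singular pencils [5]. Describing the growth of three-term recurrences by Green functions is classical for orthogonal polynomials [12], and the last step of our main proof is Lyapunov's argument for regular systems.

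Section 2 treats termination, and Section 3 proves the main result, Theorem 3.6. Section 4 shows when $r=p$ is the usual case and gives the example with two stored directions.

## 2 BACKWARD ANALYSIS

We first find a quantity that the iteration conserves, and then trace a loss of rank back to the start.

Norms are Euclidean or spectral, and $M^+$ is the Moore–Penrose inverse. Let $\mathcal R_k=\operatorname{range}G_k$ and $p_k=\dim\mathcal R_k$, and let $\Pi_k$ be the orthogonal projector onto $\mathcal R_k$. By (2), $\ker G_k\subset\ker G_{k+1}$. Since $AP_k=P_k^TA$ and $P_kX_{k+1}=0$, we have

$$\Pi_{k+1}P_k=0. \tag{4}$$

For $k\ge2$ define

$$H_k=\Pi_kA(I-P_{k-1})\Pi_k,\qquad C_k=(I-\Pi_k)AP_{k-1}\Pi_k .$$

**Lemma 2.1.** *For $k\ge2$, the matrix $C_{k+1}$ is injective on $\mathcal R_{k+1}$, and*

$$\lambda_n\Pi_k\preceq H_k\preceq\lambda_1\Pi_k,\qquad \|C_k\|\le\lambda_1/2, \tag{5}$$

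$$G_{k+1}=-C_{k+1}^TH_k^+G_k, \tag{6}$$

$$\Pi_k\Pi_{k+1}=0,\qquad C_{k+1}=\Pi_kC_{k+1}\Pi_{k+1}, \tag{7}$$

$$(I-\Pi_k)A\Pi_k=C_k+C_{k+1}^T, \tag{8}$$

$$\Pi_{k+1}A\Pi_{k+1}=H_{k+1}+C_{k+1}^TH_k^+C_{k+1}. \tag{9}$$

*Proof.* The matrix $Y=(I-P_{k-1})\Pi_k$ has range $\mathcal D_k$. It satisfies $H_k=Y^TAY$ and, by (4), $\Pi_kY=\Pi_k$. Hence $H_k\succeq\lambda_nY^TY\succeq\lambda_n\Pi_k$. The other bounds in (5) follow from $0\preceq AP_{k-1}\preceq A$, because $C_k$ is an off-diagonal block of $AP_{k-1}-\frac12\lambda_1I$.

Write $AY=H_k+F$ with $F=(I-\Pi_k)AY=F\Pi_k$. From $P_k=YH_k^+Y^TA$ and $Y^TG_k=G_k$ we get

$$G_{k+1}=G_k-(H_k+F)H_k^+G_k=-FH_k^+G_k .$$

The range of $H_k^+G_k$ is $\mathcal R_k$. So $\mathcal R_{k+1}=\operatorname{range}F$, which is orthogonal to $\mathcal R_k$. Consequently

$$AP_k\Pi_{k+1}=(H_k+F)H_k^+(H_k+F^T)\Pi_{k+1}=F^T+FH_k^+F^T .$$

The two terms on the right have ranges in $\mathcal R_k$ and $\mathcal R_{k+1}$ respectively. Thus $C_{k+1}=F^T$, and the injectivity, (6), (7) and (9) follow. Finally, $(I-\Pi_k)A\Pi_k=C_k+F$ by the definitions. ∎

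For a complex number $\mu\ne0$ and $k\ge2$, put

$$L_k(\mu)=A+(\mu-1)C_k^T+(\mu^{-1}-1)C_k,\qquad S_k(\mu)=I-\Pi_k+\mu\Pi_k .$$

When $|\mu|=1$, the matrix $L_k$ is Hermitian and $S_k$ is unitary.

**Lemma 2.2.** *For $k\ge2$ and $\mu\neq0$,*

$$L_kS_k=S_kL_{k+1},\qquad \det L_k=\det A. \tag{10}$$

*Proof.* Use the splitting $\mathcal R_k\oplus\mathcal R_k^\perp$. Both $L_k$ and $L_{k+1}$ have the same diagonal blocks as $A$. By (7) and (8), the lower and upper off-diagonal blocks of $L_k$ are $\mu^{-1}C_k+C_{k+1}^T$ and $\mu C_k^T+C_{k+1}$. Those of $L_{k+1}$ are $C_k+\mu C_{k+1}^T$ and $C_k^T+\mu^{-1}C_{k+1}$. This proves the first identity.

For the second, let $M=P_{k-1}\Pi_k$. Expanding the product shows that

$$L_k=\big(I+(\mu-1)M^T\big)\,A\,\big(I+(\mu^{-1}-1)M\big).$$

By (4), $M^2=0$, so the outer factors have determinant one. ∎

The characteristic polynomial of $L_k$ is therefore independent of $k$, even when the rank drops. Since $L_k(\mu)^T=L_k(1/\mu)$, we can write

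$$\chi(z,\mu)=\det\big(zI-L_2(\mu)\big)=\sum_{j=-r}^{r}\chi_j(z)\mu^j,\qquad \chi_{-j}=\chi_j,\quad \chi_r\not\equiv0. \tag{11}$$

This defines the integer $r\ge0$.

**Lemma 2.3.** *For $k\ge2$ we have $p_k\ge r$, and the coefficient of $\mu^{-p_k}$ in $\chi$ is $\det T_k(z)$, where*

$$T_k(z)=(zI-A)(I-\Pi_k)+C_k^T-C_k=(I-\Pi_k)(zI-A)+C_{k+1}^T-C_{k+1}. \tag{12}$$

*Proof.* We have $C_kS_k=\mu C_k$, $C_k^TS_k=C_k^T$, $S_kC_{k+1}=\mu C_{k+1}$ and $S_kC_{k+1}^T=C_{k+1}^T$. Hence

$$(zI-L_k)S_k=S_k(zI-L_{k+1})$$

is a polynomial in $\mu$, and at $\mu=0$ its two sides give the two expressions in (12). Its determinant is $\mu^{p_k}\chi$. ∎

**Lemma 2.4.** *If $k\ge2$ and $\det T_k(z)\equiv0$, then $k\le n+2-p_k$.*

*Proof.* In a basis adapted to $\mathcal R_k$, the variable $z$ occurs in only $n-p_k$ columns of $T_k$. So all minors have degree at most $n-p_k$. By Cramer's rule there is a nonzero polynomial vector $u(z)$ of degree at most $n-p_k$ with $T_ku=0$.

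Suppose $k\ge3$ and put $u'=(I-\Pi_k)u$. By (7) and (12),

$$(I-\Pi_{k-1})T_k=(I-\Pi_{k-1})(zI-A)(I-\Pi_k)+C_k^T=T_{k-1}(I-\Pi_k).$$

Thus $T_{k-1}u'=0$. If $u'=0$, then $u$ takes values in $\mathcal R_k$ and $0=T_ku=-C_ku$, which contradicts Lemma 2.1. The highest power of $z$ in $T_ku=0$ shows that the leading coefficient of $u$ lies in $\mathcal R_k$. Hence $u'$ is nonzero and has smaller degree than $u$.

This step can be repeated until the index is 2. Therefore $k-2\le\deg u\le n-p_k$. ∎

**Corollary 2.5.** *We have $p_k=r$ for all $k\ge k_0:=n+2-r$.*

*Proof.* If $k\ge2$ and $p_k>r$, then $\det T_k\equiv0$ by Lemma 2.3. Lemma 2.4 gives $k\le n+1-r$. ∎

In particular, the whole block terminates if and only if the eigenvalues of $L_2(\mu)$ do not depend on $\mu$.

## 3 FORWARD ANALYSIS

In the lemmas of this section we assume $r\ge1$ and $k\ge k_0$. Then $C_{k+1}$ maps $\mathcal R_{k+1}$ bijectively onto $\mathcal R_k$. Define

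$$\delta=\sup\left\{\left|\frac{\chi_r(z)}{\det(zI-A)}\right| :\ z\in\mathbb C,\ \min_i|z-\lambda_i|\ge\lambda_1\right\}. \tag{13}$$

This number is positive because $\chi_r$ is a nonzero polynomial.

**Lemma 3.1.** *For every $v\in R^p$, $\ \|G_{k+1}v\|\ge\frac23\delta\,\|G_kv\|$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_r$ be the nonzero singular values of $C_{k+1}$. For $z$ as in (13), the matrix $Z=(zI-A)^{-1}$ has norm at most $1/\lambda_1$, and

$$T_kZ=I-\Pi_k+(C_{k+1}^T-C_{k+1})Z .$$

Take an orthonormal basis made of left singular vectors of $C_{k+1}$ spanning $\mathcal R_k$, a basis of $\mathcal R_{k+1}$, and vectors orthogonal to both spaces. The corresponding rows of $T_kZ$ have norms at most $\sigma_i/\lambda_1$, $3/2$ and $1$. Lemma 2.3, Hadamard's inequality and (5) give

$$\delta\le\frac{\sigma_r}{\lambda_1}\left(\frac12\right)^{r-1}\left(\frac32\right)^r\le\frac{3\sigma_r}{2\lambda_1}.$$

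By (5) and (6), $\|G_{k+1}v\|\ge(\sigma_r/\lambda_1)\|G_kv\|$. ∎

We now define the rates. Factor $\chi=\prod q_i^{m_i}$, where the $q_i$ are distinct, irreducible in $\mathbb C[z,\mu,\mu^{-1}]$ and monic in $z$. Let $\Sigma$ be the disjoint union of the compact Riemann surfaces of the curves $q_i=0$, and put $m(\zeta)=m_i$ for $\zeta$ on the $i$-th surface.

Both $z$ and $\mu$ are meromorphic on $\Sigma$. The function $\mu$ is nonconstant on each component, and $z$ has poles only where $\mu\in\{0,\infty\}$. The symmetry in (11) induces an involution $\iota:(z,\mu)\mapsto(z,1/\mu)$, which preserves $m$ and exchanges

$$\Sigma_+=\{|\mu|<1\}\qquad\text{and}\qquad\Sigma_-=\{|\mu|>1\}.$$

Every component of $\Sigma_\pm$ is bounded by analytic arcs. It therefore has a positive Green function $\mathcal G(\zeta,\omega)$, which vanishes on the boundary and equals $-\log|t|+O(1)$ in a local coordinate $t$ centred at $\omega$. Put $\mathcal G=0$ for points in different components, and set

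$$h(\zeta)=\sum_{\omega}\nu_\omega\,\mathcal G(\zeta,\omega),\qquad h(\iota\zeta)=-h(\zeta)\qquad(\zeta\in\Sigma_+). \tag{14}$$

The sum is over the poles $\omega$ of $z$ in $\Sigma_+$, and $\nu_\omega$ is the order of the pole. Near a pole of $z$ in $\Sigma_\pm$ we have $h=\pm\log|z|+O(1)$. Elsewhere in $\Sigma_\pm$ the function $h$ is harmonic.

**Lemma 3.2.** *List the zeros of $z$ in $\Sigma_+$, repeating a zero $\zeta$ of order $e$ exactly $e\,m(\zeta)$ times. The list has $r$ entries $\zeta_1,\dots,\zeta_r$, and*

$$\rho_j:=\exp(-h(\zeta_j))\in(0,1). \tag{15}$$

*Proof.* For all but finitely many $z$, the equation $\chi(z,\mu)=0$ has $2r$ nonzero roots $\mu$, counted with multiplicity. So $z$ has degree $2r$ on $\Sigma$ when points are weighted by $m$. By (10), its zeros lie where $\mu\in\{0,\infty\}$. The involution shows that half of them are in $\Sigma_+$.

On $|\mu|=1$, the value of $z$ is a real nonzero eigenvalue of $L_2(\mu)$. If the component of $\Sigma_+$ containing $\zeta_j$ had no pole of $z$, then $\operatorname{Im}z$ would vanish on it. The function $z$ would be a nonzero constant there, which is impossible. Thus $0<h(\zeta_j)<\infty$. ∎

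From now on the spaces $\mathcal R_k$ are complexified. The curve is linked to the iteration by the recurrence

$$C_k^T\psi_{k-1}+\Pi_kA\psi_k+C_{k+1}\psi_{k+1}=z\psi_k\qquad(k>k_0), \tag{16}$$

where $\psi_k\in\mathcal R_k$ for $k\ge k_0$. A solution is determined by its initial pair $(\psi_{k_0},\psi_{k_0+1})$, which ranges over a space of dimension $2r$. The vector $\psi_k$ is obtained from this pair by a matrix polynomial in $z$ of degree at most $k$.

**Lemma 3.3.** *Let $\mu\ne0,1$ and $L_{k_0}(\mu)u_{k_0}=zu_{k_0}$. Put $u_{k+1}=S_k^{-1}u_k$ and $\psi_k=\Pi_ku_{k+1}$. Then $\psi$ solves (16), and*

$$u_{k+1}=u_k+(1-\mu)\psi_k. \tag{17}$$

*If $z$ is not an eigenvalue of $A$, then the map $u_{k_0}\mapsto\psi$ is injective, and for fixed $z$ its images for different $\mu$ are linearly independent subspaces.*

*Proof.* We have $\Pi_ku_k=\mu\psi_k$, which gives (17). By (10), $L_ku_k=zu_k$. For $k>k_0$ this reads

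$$(A-zI)u_k=(1-\mu)(C_k^T\psi_{k-1}-C_k\psi_k). \tag{18}$$

Subtracting (18) from the same equation for $k+1$ and using (17), we get

$$(A-zI)\psi_k=(C_k+C_{k+1}^T)\psi_k-C_{k+1}\psi_{k+1}-C_k^T\psi_{k-1}.$$

By (8) this is (16).

Now let $A-zI$ be invertible. Injectivity follows from (18). With $k=k_0+1$, consider the following linear map on initial pairs:

$$(a,b)\mapsto(\Pi_{k-1}y,\ \Pi_ky+b),\qquad y=(A-zI)^{-1}(C_k^Ta-C_kb).$$

It does not depend on $\mu$. For the initial pair of $\psi$, (18) gives $y=u_k/(1-\mu)$, so the map multiplies this pair by $1/(1-\mu)$. Eigenspaces for different eigenvalues are independent. ∎

Let $q=\prod q_i$. For $|\mu|=1$ the matrix $L_{k_0}(\mu)$ is diagonalizable, so $q(L_{k_0}(\mu),\mu)=0$ there, and hence for all $\mu\ne0$. For all but finitely many $\mu$ the roots of $q(\cdot,\mu)$ are simple. Therefore, at all but finitely many points $\zeta=(z,\mu)$ of $\Sigma$, the eigenvalue $z$ of $L_{k_0}(\mu)$ is semisimple with multiplicity $m(\zeta)$.

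Let $E(\zeta)$ be its spectral projector. By Lagrange's interpolation formula $E$ is rational in $z$ and $\mu$, so it is meromorphic on $\Sigma$. Define

$$U_{k_0}=E,\qquad U_{k+1}=S_k^{-1}U_k .$$

On $|\mu|=1$ the projector $E$ is orthogonal. Hence it has no poles there, and $\|U_k\|=1$ there. Let $\Omega$ be the finite set consisting of the poles of $E$ and the points with $\mu\in\{0,\infty\}$. All the $U_k$ are holomorphic outside $\Omega$.

**Lemma 3.4.** *There is a number $N$, independent of $k$, such that on $\Sigma_\pm\setminus\Omega$*

$$\log\|U_k(\zeta)\|\le k\,h(\zeta)+N\sum_{\omega\in\Omega}\mathcal G(\zeta,\omega). \tag{19}$$

*Proof.* We first show that, in a local coordinate $t$ at any $\omega\in\Omega$,

$$\|U_k\|\le K_k|t|^{-N}e^{kh}, \tag{20}$$

where $K_k$ may depend on $k$ but $N$ does not.

By (16) and (17), $U_k-U_{k_0}$ is $1-\mu$ times a matrix polynomial in $z$ of degree at most $k$, applied to the fixed meromorphic matrices $\Pi_{k_0}U_{k_0+1}$ and $\Pi_{k_0+1}U_{k_0+2}$. Thus

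$$\|U_k\|\le K_k|t|^{-N}\max(1,|z|)^k .$$

This is (20), unless $\omega$ is a pole of $z$ in $\Sigma_-$. Near such a pole $|\mu|>1$, so $\|U_{k+1}\|\le\|U_k\|$. The equation $L_{k+1}U_{k+1}=zU_{k+1}$ can be written as

$$zU_{k+1}=AU_{k+1}+(1-\mu^{-1})\big(C_{k+1}^TU_k-C_{k+1}U_{k+1}\big).$$

By (5), $|z|\,\|U_{k+1}\|\le3\lambda_1\|U_k\|$. Hence $\|U_k\|\le(3\lambda_1/|z|)^{k-k_0}\|E\|$, which gives (20) in this case too.

The left side of (19) minus its right side is subharmonic on $\Sigma_\pm\setminus\Omega$ and tends to zero on $|\mu|=1$. By (20) it is bounded above near $\Omega$, so these singularities are removable. The maximum principle gives (19). ∎

We write $a_k\lesssim b_k$ if $a_k\le Kk^Nb_k$ for some constants $K$ and $N$.

**Lemma 3.5.** *For $z=0$, the solutions of (16) have a basis $\psi^1,\dots,\psi^r,\varphi^1,\dots,\varphi^r$ with*

$$\|\psi^j_k\|\lesssim\rho_j^{\,k},\qquad\|\varphi_k^j\|\lesssim\rho_j^{-k}. \tag{21}$$

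*Proof.* Put $z=s^e$, where $e$ is a common multiple of the orders of the zeros of $z$ on $\Sigma$. For small $s\ne0$, the points of $\Sigma$ above $z$ are given by holomorphic branches $\zeta(s)$, each tending to some $\zeta_j$ or $\iota\zeta_j$. They have distinct values of $\mu\notin\{0,1,\infty\}$, and their weights $m$ add up to $2r$.

On each branch choose $m$ columns of $E$ that are independent for small $s\neq0$, and apply Lemma 3.3. We obtain $2r$ initial pairs $\xi_1(s),\dots,\xi_{2r}(s)$, meromorphic at $s=0$ and independent for small $s\ne0$. Let $\gamma_i=h(\zeta(0))$ for the branch of $\xi_i$, and order the pairs so that $\gamma_1\le\dots\le\gamma_{2r}$. The $\gamma_i$ are the numbers $\pm\log\rho_j$.

Since $h$ is harmonic near $\zeta(0)$, Lemma 3.4 shows that the $k$-th term of the solution starting from $\xi_i(s)$ has norm at most

$$K|s|^{-N}\exp\big(k(\gamma_i+K|s|)\big) \tag{22}$$

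in a fixed punctured disc, with $K$ and $N$ independent of $k$.

The pairs $\xi_i$ may have poles or become dependent at $s=0$, so we change the basis. The germs of holomorphic functions at $0$ form a principal ideal domain, and the holomorphic germs of pairs form a free module of rank $2r$ over it. Those germs that are meromorphic combinations of $\xi_1,\dots,\xi_i$ form a submodule of rank $i$ with torsion-free quotient. Each of these submodules is therefore a direct summand of the next. So the whole module has a basis $\tilde\xi_1,\dots,\tilde\xi_{2r}$ in which $\tilde\xi_i$ is a meromorphic combination of $\xi_1,\dots,\xi_i$. In particular, the values $\tilde\xi_i(0)$ are independent.

By the ordering, the solution starting from $\tilde\xi_i(s)$ still satisfies (22), with new constants. Each of its terms is now holomorphic at $s=0$. For large $k$, the maximum principle on $|s|\le1/k$ bounds the $k$-th term at $s=0$ by $Ke^Kk^Ne^{k\gamma_i}$. This proves (21). ∎

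We can now prove the main result.

**Theorem 3.6.** *Apply the method (2) to problem (1), with any $X_1\in R^{n\times p}$ and any subspace $\mathcal D_1$. Define $r$ by (11) and, if $r\ge1$, define $\delta>0$ and $\rho_1,\dots,\rho_r\in(0,1)$ by (13) and (15). Let $k_0=n+2-r$ and $V_0=\ker G_{k_0}$.*

*(i) The space $V_0$ has dimension $p-r$. If $v\in V_0$, then $G_kv=0$ for all $k\ge k_0$. If $v\notin V_0$, then $G_kv\ne0$ for all $k$.*

*(ii) If $v\notin V_0$, then*

$$\|G_{k+1}v\|\ge\tfrac23\,\delta\,\|G_kv\|\qquad\text{for all }k\ge k_0. \tag{23}$$

*(iii) If $v\notin V_0$, there is $\rho(v)\in\{\rho_1,\dots,\rho_r\}$ such that*

$$\log\|G_kv\|=k\log\rho(v)+O(\log k)\qquad(k\to\infty). \tag{24}$$

*For each $\rho>0$, the set $V_0\cup\{v\notin V_0:\rho(v)\le\rho\}$ is a subspace of $R^p$ of dimension $p-\#\{j:\rho_j>\rho\}$.*

*Proof.* Part (i) follows from Corollary 2.5, because the kernels of the $G_k$ are nested. Part (ii) is Lemma 3.1.

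For (iii), restrict $v$ to a complement of $V_0$. We may then regard $G_k$, for $k\ge k_0$, as an $n\times r$ matrix of rank $r$. For a solution $\psi$ of (16) with $z=0$, put

$$\eta_k=H_k\psi_k+C_{k+1}\psi_{k+1}\in\mathcal R_k .$$

By (9) and (16), $\eta_{k+1}=-C_{k+1}^TH_k^+\eta_k$. Comparison with (6) shows that $\eta_k=G_kv(\psi)$ for all $k\ge k_0$, where $v(\psi)\in\mathbb C^r$ depends linearly on $\psi$.

Let $\mathcal S$ be the kernel of the map $\psi\mapsto v(\psi)$, so that $\dim\mathcal S\ge r$. For $\psi\in\mathcal S$,

$$G_{k+1}^T\psi_{k+1}=-G_k^TH_k^+C_{k+1}\psi_{k+1}=G_k^T\psi_k. \tag{25}$$

This constant vector is nonzero if $\psi\ne0$, because $G_k^T$ is injective on $\mathcal R_k$. The matrices $G_k$ are bounded, since (2) does not increase $f$ on any column. So no nonzero element of $\mathcal S$ tends to zero.

It follows that $\mathcal S$ is a complement to the span of the decaying solutions $\psi^1,\dots,\psi^r$ of Lemma 3.5. Thus the vectors $v_j=v(\psi^j)$ form a basis of $\mathbb C^r$, and by (5) and (21)

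$$\|G_kv_j\|\lesssim\rho_j^{\,k}. \tag{26}$$

After subtracting combinations of the $\psi^i$, we may assume that $\varphi^1,\dots,\varphi^r$ form a basis of $\mathcal S$. The bounds (21) remain valid. By (25), the matrix $W=G_k^T[\varphi_k^1,\dots,\varphi_k^r]$ is invertible and independent of $k$.

Let $v=\sum c_jv_j\ne0$, and among the indices with $c_i\ne0$ choose $i$ with $\rho_i$ largest. Then (26) gives $\|G_kv\|\lesssim\rho_i^k$. Let $V$ be the invertible matrix obtained from $[v_1,\dots,v_r]$ by replacing $v_i$ with $v$. The Cauchy–Binet formula and Hadamard's inequality give

$$0<|\det(V^TW)|\le\|G_kv\|\prod_{j\ne i}\|G_kv_j\|\prod_{j=1}^r\|\varphi_k^j\|\lesssim\|G_kv\|\,\rho_i^{-k}.$$

This proves (24) with $\rho(v)=\rho_i$.

The complex vectors with rate at most $\rho$, together with zero, therefore form the span of the $v_j$ with $\rho_j\le\rho$. Since $G_k$ is real, this span is closed under conjugation, and its real vectors form a space of the same dimension. Adding $V_0$ gives the last statement. ∎

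For $p=1$, part (i) is the termination bound of Powell, part (ii) gives a bound for every single step after the first $n$, and part (iii) gives the rate that (3) estimates. We do not claim that the constant in (23) is optimal; the sharp statement is (24).

For every $p$ we also have $\rho_j\le(\kappa-1)/(\kappa+1)$, the worst rate of steepest descent. Indeed, for $k\ge2$ the point $X_{k+1}v$ minimizes $f$ on $X_kv+\mathcal D_{k-1}+\mathcal D_k$, and this set contains the steepest descent line.

## 4 SCOPE OF THE THEOREM

We first determine when it is usual that no combination of the columns terminates.

**Proposition 4.1.** *Let $\mathcal D_1=\operatorname{range}D_1$ with $D_1\in R^{n\times p}$. If $n\ge3p$ and no eigenvalue of $A$ has multiplicity greater than $n-p$, then $r=p$ for almost every pair $(X_1,D_1)$. Otherwise $r<p$ for every pair.*

*Proof.* Suppose $r=p$. Then $\mathcal D_2$, $\mathcal D_3$ and $\operatorname{range}X_4$ are mutually conjugate spaces of dimension $p$, so $n\ge3p$. An eigenspace of dimension greater than $n-p$ would contain a vector $X_2v\ne0$. This vector would lie in $\mathcal R_2\subset\mathcal D_1+\mathcal D_2$, giving $X_3v=0$, a contradiction.

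Now assume the two conditions. Where $D_1$ and $X_2$ have rank $p$, the coefficients of $\chi$ are rational functions of $(X_1,D_1)$. So it suffices to find one such pair with $r=p$.

For $i=1,\dots,p$, the eigenvalues $\lambda_i,\lambda_{p+i},\lambda_{n-p+i}$ are not all equal. They give $p$ mutually orthogonal invariant subspaces of dimension three. If the $i$-th columns of $X_1$ and $D_1$ lie in the $i$-th subspace, the iteration decouples. It remains to find a nonterminating start for $p=1$ and $A=\operatorname{diag}(a,b,c)$, where $a\ne b$ and $c$ is not strictly between $a$ and $b$.

Take $d_1=(1,1,0)^T$ and $x_1=A^{-1}g$ with $g=(1,-1,t)^T$, so that $g_2=g$. Then $C_2=\beta yg^T/\|g\|^2$, where $\beta=(a-b)/(a+b)$ and $y=(I-\Pi_2)Ad_1$. The coefficient of $\mu^{-1}$ in $\operatorname{tr}L_2(\mu)^2$ is

$$2\operatorname{tr}(AC_2-C_2^TC_2)=2\beta\,(g^TAy-\beta\|y\|^2)/\|g\|^2 .$$

As $t\to\infty$,

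$$g^TAy-\beta\|y\|^2\ \to\ (a-b)\Big(\frac{2ab}{a+b}-c\Big)\ne0 .$$

For large $t$ the spectrum of $L_2(\mu)$ therefore depends on $\mu$, and $r=1$. ∎

Theorem 3.6 allows blocks of any width. It does not extend to a longer memory. Take $p=1$ with exact line searches, compute $d_2$ as in (2), and use

$$d_{k+1}=-(I-P_k-P_{k-1})g_{k+1}\qquad(k\ge2), \tag{27}$$

where $P_k$ is the $A$-orthogonal projector onto $\operatorname{span}\{d_k\}$.

We need the following theorem, which goes back to Poincaré (see [1]). Let a real analytic map $\Psi$ have a fixed point at which its derivative is invertible and has a real eigenvalue $\tau$ with $0<|\tau|<1$. Suppose that no $\tau^j$ with $j\ge2$ is an eigenvalue. Then there is a real analytic curve $\Gamma$ with $\Psi(\Gamma(t))=\Gamma(\tau t)$ for small $t$, such that $\Gamma(0)$ is the fixed point and $\Gamma'(0)$ is a prescribed eigenvector for $\tau$.

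**Proposition 4.2.** *For $A=\operatorname{diag}(4,4,13,21)$ there are a point $x_1$ and a downhill direction $d_1$ for which method (27) does not terminate, and $\|g_{k+1}\|/\|g_k\|$ lies between two positive multiples of $2^{-k/2}$.*

*Proof.* Let $e_1,\dots,e_4$ be an $A$-orthonormal basis such that $x_k$, $d_{k-2}$, $d_{k-1}$ are nonzero multiples of $e_1$, $e_3$, $e_4$. The matrix $B$ of $A$ in this basis is symmetric. Put $\theta=\arctan(B_{12}/B_{11})$, $c=\cos\theta$ and $s=\sin\theta$. Then $d_k$ is parallel to $ce_1+se_2$, and $\|x_{k+1}\|_A=|s|\,\|x_k\|_A$. The basis for the next iteration is

$$(ce_2-se_1,\ e_3,\ e_4,\ ce_1+se_2).$$

The new matrix $B'=\Phi(B)$ is similar to $B$ and depends analytically on it. In particular,

$$B'_{12}=cB_{23}-sB_{13},\quad B'_{23}=B_{34},\quad B'_{34}=cB_{14}+sB_{24},\quad B'_{14}=s(cB_{22}-sB_{12}),$$

$$B'_{11}=c(cB_{22}-sB_{12}),\quad B'_{13}=cB_{24}-sB_{14},\quad B'_{24}=cB_{13}+sB_{23}.$$

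Applying these formulae twice gives $B''_{13}=(c'/c)B_{13}$, where $c'$ is the next cosine. So $\Psi=\Phi\circ\Phi$ acts on the symmetric matrices with $B_{13}=0$, near its fixed point

$$B^*=\begin{pmatrix}4&0&0&0\\0&17&0&4\\0&0&4&0\\0&4&0&17\end{pmatrix}.$$

Let $y=(B_{12},B_{23},B_{34},B_{14})$. On the subspace $y=0$, the map $\Psi$ is a linear involution. Its derivative at $B^*$ acts on $y$ by

$$y\mapsto\big(y_3-\tfrac4{17}y_2,\ \ y_1+y_4,\ \ \tfrac{17}4y_1,\ \ \tfrac4{17}y_2\big),$$

which has characteristic polynomial $\tau^4-\frac{17}4\tau^2+1$. The eigenvalues of the full derivative thus lie in $\{\pm1,\pm2,\pm\frac12\}$, and the eigenvalue $\frac12$ has an eigenvector with $y=(2,68,17,32)$.

Poincaré's theorem gives a curve with $\Psi(\Gamma(t))=\Gamma(t/2)$. The angles at $\Gamma(t)$ and $\Phi(\Gamma(t))$ are $t/2+O(t^2)$ and $4t+O(t^2)$. For a small fixed $t>0$, the $k$-th angle along the orbit of $\Gamma(t)$ under $\Phi$ therefore lies between two positive multiples of $2^{-k/2}$.

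The matrices $\Gamma(2^{-j}t)$ are all similar and tend to $B^*$, so $\Gamma(t)$ has eigenvalues $4,4,13,21$. It is thus the matrix of $A$ in some $A$-orthonormal basis $e_1,\dots,e_4$. Take $x_1=e_1-e_4$ and $d_1=e_4$. Then $d_1^Tg_1=-1$ and $x_2=e_1$. Since $B_{13}=0$, the direction $d_2$ is the same as if $e_3$ had been stored, and the iteration follows the orbit above. The norms $\|x\|_A$ and $\|Ax\|$ are equivalent, which completes the proof. ∎
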